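# Test-time Verification via Affine Tilts: Slopes, Covariance, & Sub-optimality

Claude

*Autonomous unpublished manuscript*

> **Abstract:** Mukherjee, Bullo, Basu, and Gündüz found the exact sub-optimality of sequential rejection sampling (SRS) and sequential maximal coupling (SMC) under an imperfect verifier and a coverage constraint. Their formula, $\mathrm{OTC}\cdot(1-\alpha J)$, involves an optimal transport cost, Youden's index $J$, and a coefficient $\alpha$ that takes four forms across three regimes. We give a short, self-contained proof of the full theorem. The optimal policy and the samplers' output are both *affine tilts* of the generator, and a tilt raises accuracy by its *slope* times a *covariance*. The ratio of the two covariances is $J$, and the ratio of the two slopes is $\alpha$. One summation identifies the output of both samplers. The proof needs no residual measure, no theorem from optimal transport, and no separate derivation for each regime.

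## 1. Motivations & Contributions

A language model can improve its answers by resampling under the guidance of a verifier. The improvement is limited by the generator's *coverage* of good responses (Huang et al., 2025) and by the verifier's errors (Dorner et al., 2025). Mukherjee et al. (2025), henceforth MBBG, account for both effects exactly. Their main result, Theorem 3.6, divides the sub-optimality of SRS and SMC into *transport*, *policy improvement*, and *saturation* regimes.

The only earlier proof we know is theirs (related work is reviewed in Appendix A). It solves a constrained optimization problem, evaluates a total variation distance, identifies a residual measure, expands the accuracy over the confusion matrix, and then works through four cases. All four end in the same product form, which prompts a question:

> *Is there one identity behind all the regimes, and can it be read directly from the samplers?*

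We answer it in three steps, which Table 1 compares with the original argument.

**I. Policies as affine tilts.** The optimal density for a binary verifier $r$ is $1+\lambda\,(r-\mathbb E r)$. Its slope $\lambda$ is the largest that non-negativity and coverage allow.

**II. One analysis for both samplers.** Summing over the round of acceptance gives the output laws of SRS and SMC together. The transport cost then follows from a pointwise inequality.

**III. Sub-optimality as a difference of covariances.** For a generator with accuracy $s$ and a verifier with acceptance rate $v$, every regime obeys
$$\mathrm{SubOpt}=s(1-s)\,\big(\lambda(v=s)-\lambda(v)J\big),$$
where $\lambda(v)$ is the slope at acceptance rate $v$, and $\lambda(v=s)$, written $\lambda(s)$ below, is the slope of the ground truth.

| Ingredient | MBBG | This paper |
|---|---|---|
| Optimal policy | Two Cauchy–Schwarz bounds and a quadratic inequality (App. C) | One Cauchy–Schwarz bound |
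| Output laws | Known correctness of rejection sampling and maximal coupling, plus a residual measure (App. H) | One sum |
| Transport cost | Cited coupling theorem and a total variation computation (App. D.1) | One pointwise inequality |
| Youden's index | Confusion-matrix expansion (Apps. E, J) | One covariance |
| Regimes | Four derivations (App. J) | One ratio of slopes |

*Table 1: The two proofs. Numbering in MBBG refers to the October 2025 arXiv version.*

The complete proof is in Appendices C–E. It uses no result of MBBG.

## 2. Formulation: Test-time Verification as an Affine Tilt

We work in MBBG's setting. Fix a prompt, and let $\mu$ be the generator's law on a Polish response space $\mathcal Y$. Means, variances, and covariances of functions on $\mathcal Y$ are taken under $\mu$. We write $\wedge$ and $\vee$ for minimum and maximum.

A *verifier* is a measurable map $r:\mathcal Y\to\{0,1\}$, and its mass is $s_r\triangleq\mathbb E r$. The ground truth is $r^\star$, while the samplers have access to $\widehat r$. Set
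$$s\triangleq s_{r^\star},\qquad v\triangleq s_{\widehat r},$$
$$\mathrm{TPR}\triangleq\mu(\widehat r=1\mid r^\star=1),\qquad \mathrm{FPR}\triangleq\mu(\widehat r=1\mid r^\star=0),\qquad J\triangleq\mathrm{TPR}-\mathrm{FPR}.$$
Thus $v=s\,\mathrm{TPR}+(1-s)\,\mathrm{FPR}$ is MBBG's $s_{\rm ver}$. All masses are taken in $(0,1)$; the endpoints are addressed in Appendix E.

**Coverage and optimal policy.** For $\beta\ge1$, let $\Pi(\beta)$ be the set of probability measures whose density $f$ with respect to $\mu$ satisfies $\mathbb E f^2\le\beta$, or equivalently $\operatorname{Var}f\le\beta-1$. MBBG associate with a verifier $r$ the measure $\nu_r$ with density
$$\eta_r\triangleq\begin{cases}m_r/s_r&\text{on }\{r=1\},\\ (1-m_r)/(1-s_r)&\text{on }\{r=0\},\end{cases}\qquad m_r\triangleq1\wedge\Big(s_r+\sqrt{s_r(1-s_r)(\beta-1)}\Big).\tag{1}$$
We describe this density by its *slope*,
$$\lambda(t)\triangleq\frac1t\wedge\sqrt{\frac{\beta-1}{t(1-t)}}=\begin{cases}\sqrt{\dfrac{\beta-1}{t(1-t)}}&\text{if }\beta\le1/t,\\[2mm] 1/t&\text{if }\beta>1/t.\end{cases}\tag{2}$$
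The second expression follows by comparing squares, since $(\beta-1)t\le1-t$ exactly when $\beta\le1/t$.

> **Lemma 2.1 (Optimal Policy as an Affine Tilt).** For every verifier $r$,
> $$\eta_r=1+\lambda(s_r)\,(r-s_r).\tag{3}$$
> The measure $\nu_r$ belongs to $\Pi(\beta)$ and maximizes $\int r\,d\nu$ over $\nu\in\Pi(\beta)$.

**Transport cost and sub-optimality.** The target is $\nu^\star\triangleq\nu_{r^\star}$. Other maximizers may exist when $\beta>1/s$, and this is the one MBBG use. For a sampler $\mathfrak A$ with output law $\nu_{\mathfrak A}$, define
$$\mathrm{OTC}(\beta)\triangleq\min_{Y\sim\mu,\;Z\sim\nu^\star}\mathbb P(Y\ne Z),\qquad \mathrm{SubOpt}(\mathfrak A)\triangleq\int r^\star d\nu^\star-\int r^\star d\nu_{\mathfrak A},$$
where the minimum runs over all couplings.

## 3. Algorithms & Analyses: Sequential and Batched Sampling

### 3.1 Sequential Sampling Algorithms: SRS and SMC

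Let $Y_1,Y_2,\ldots\sim\mu$ and $U_1,U_2,\ldots\sim\mathrm{Unif}(0,1]$ be independent. When run with a verifier $r$, both algorithms return $Z\triangleq Y_\tau$, where
$$\tau\triangleq\inf\{n:U_n\le a_n(Y_n)\}.$$
They differ only in their acceptance probabilities (pseudo-codes are in Appendix B):
$$\textbf{SRS:}\quad a_n=\eta_r/M\ \ (n\ge1);\qquad\qquad\textbf{SMC:}\quad a_1=1\wedge\eta_r,\quad a_n=r\ \ (n\ge2).\tag{4}$$
Here $M\triangleq\max\eta_r$ is the envelope that MBBG fix in their Theorem 3.5. By (3), $\eta_r=M\ge1$ on $\{r=1\}$ and $\eta_r\le1$ on $\{r=0\}$. In particular, both samplers have $a_n=1$ on $\{r=1\}$.

> **Lemma 3.1 (Output of SRS & SMC).** Run with a verifier $r$, either sampler stops almost surely and returns $Z\sim\nu_r$. Its expected number of proposals is $M=m_r/s_r$.

Running SMC with the ground truth shows that the transport cost equals the target's gain in accuracy.

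> **Lemma 3.2 (Transport Cost as Accuracy Gain).** $\mathrm{OTC}(\beta)=\int r^\star d\nu^\star-s$.

We can now state the main theorem.

> **Theorem 3.3 (Sub-optimality of SRS & SMC; MBBG, Theorem 3.6).** For $\mathfrak A\in\{\mathrm{SRS},\mathrm{SMC}\}$ run with $\widehat r$, and every $\beta\ge1$,
> $$\mathrm{SubOpt}(\mathfrak A)=\mathrm{OTC}(\beta)\,(1-\alpha J),$$
> with the following values of $\alpha$.
>
> 1. **Transport regime.** If $\beta\le\frac1s\wedge\frac1v$, then $\alpha=\sqrt{\frac{s(1-s)}{v(1-v)}}$.
> 2. **Policy improvement regime.** (a) If $\frac1v<\beta\le\frac1s$, then $\alpha=\frac1v\sqrt{\frac{s(1-s)}{\beta-1}}$. (b) If $\frac1s<\beta\le\frac1v$, then $\alpha=s\sqrt{\frac{\beta-1}{v(1-v)}}$.
> 3. **Saturation regime.** If $\beta>\frac1s\vee\frac1v$, then $\alpha=\frac sv$.

**Interpreting the result.** For $\beta>1$, all four cases say that $\alpha=\lambda(v)/\lambda(s)$. A slope grows with $\beta$ until its tilt has no mass left on rejected responses, and then it stops growing. The three regimes record whether neither, one, or both of the slopes have stopped. In the transport regime, $\alpha J$ is the correlation between $\widehat r$ and $r^\star$, by (8) below.

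### 3.2 Batched Sampling Algorithms: BoN and BRS

This subsection is not needed for Theorem 3.3. The proof of that theorem depends on the sampler only through its slope, so it also covers MBBG's batched samplers. Each draws $N+1$ proposals, with $N\ge1$.

*Best-of-$N$* (BoN) picks uniformly among the proposals that $\widehat r$ accepts, or among all of them if none is accepted. *Batched rejection sampling* (BRS) runs SRS with $\widehat r$ for at most $N$ rounds and falls back on $Y_{N+1}$.

> **Corollary 3.4 (Sub-optimality of BoN & BRS).** Both samplers satisfy $\mathrm{SubOpt}=\mathrm{OTC}(\beta)-s(1-s)\,\kappa J$, where
> $$\kappa_{\rm BoN}=\frac{1-(1-v)^N}{v},\qquad\kappa_{\rm BRS}=\Big(1-\big(1-\tfrac1M\big)^N\Big)\lambda(v).$$

This recovers MBBG's Theorems O.1 and O.2. The case $\widehat r=r^\star$ gives their Theorems 3.8 and 3.10.

## 4. Discussions and Future Works

The product $\alpha J$ separates two effects. Coverage sets the slope of the tilt, and the verifier's errors set how much accuracy a unit of slope buys. The proof also explains why SRS and SMC need the same expected number of proposals. Neither discards a verified response, so that number equals their common output density on the verified set.

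The argument relies on binary rewards, since every function of a binary verdict is affine. For real-valued rewards, the $\chi^2$-regularized optimum is a truncated affine function (Huang et al., 2025), whose shape changes with the regularization strength. It would be interesting to know which reward distributions still admit a comparable factorization.

# Appendix

## A. Literature Review

**Approximately correct verifiers.** The model, the algorithms, and the results reproved here are due to MBBG. Our three lemmas recast their Theorem 2.1, Theorem 3.5, and Lemma 3.1. We also keep their decomposition of sub-optimality into transport cost minus policy improvement. Our contribution is the shorter derivation. Dorner et al. (2025) express the accuracy and cost of resampling through the verifier's error rates, without a coverage constraint.

**Tilts and covariances.** The coverage coefficient and the truncated affine form of $\chi^2$-regularized policies appear in Huang et al. (2025). That reweighting shifts a mean by a covariance is classical (Price, 1970). Monteiro Paes et al. (2026) apply this fact to exponential tilts with proxy rewards, and Laidlaw et al. (2024) bound the true reward gain through correlation and $\chi^2$-divergence. Our Cauchy–Schwarz step is the inequality of Hammersley (1950) and Chapman and Robbins (1951). Identity (8) is the known reading of Youden's index as a regression coefficient (Powers, 2011).

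**Stopping and coupling.** The sum (5) comes from the usual proof of Wald's identity. Goc and Flamich (2024, Theorem III.1) use it, as an inequality, to bound the runtime of rejection samplers. The lower bound in Appendix D.2 is the standard coupling inequality (den Hollander, 2012).

## B. Algorithm Pseudo-codes

Both algorithms take $\mu$, a verifier $r$, its mass $s_r$, and $\beta$, and compute $\eta_r$ from (1).

**Algorithm 1: SRS.**
1. Draw $Y\sim\mu$ and a uniform $U$.
2. If $r(Y)=1$ or $U\le\eta_r(Y)/M$, return $Y$. Otherwise, go to step 1.

**Algorithm 2: SMC.**
1. Draw $Y\sim\mu$ and a uniform $U$. If $U\le\eta_r(Y)$, return $Y$.
2. Otherwise, redraw $Y\sim\mu$ for as long as $r(Y)=0$, and then return $Y$.

These agree with (4). In SRS, the test $r(Y)=1$ is redundant because $\eta_r/M=1$ there. In SMC, step 2 is reached only when $r(Y)=0$, because $\eta_r\ge1$ on $\{r=1\}$.

## C. Optimal Policy as an Affine Tilt (Proof of Lemma 2.1)

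Write $t=s_r$, $\lambda=\lambda(t)$, and $\sigma^2=\operatorname{Var}r=t(1-t)$. By (1) and (2),
$$m_r-t=(1-t)\wedge\sigma\sqrt{\beta-1}=\lambda\,t(1-t).$$
Hence the two values of $\eta_r$ are $1+\lambda(1-t)$ and $1-\lambda t$, which is (3). This function has mean one, is non-negative because $\lambda\le1/t$, and has variance $\lambda^2\sigma^2\le\beta-1$. So $\nu_r\in\Pi(\beta)$.

For any $\nu\in\Pi(\beta)$ with density $f$, the Cauchy–Schwarz inequality gives
$$\int r\,d\nu=t+\operatorname{Cov}(f,r)\le t+\sigma\sqrt{\beta-1}.$$
Since also $\int r\,d\nu\le1$, we obtain $\int r\,d\nu\le m_r=\int r\,d\nu_r$. ∎

## D. Auxiliary Lemmas

### D.1 SRS / SMC Sampling Distribution (Proof of Lemma 3.1)

Verified proposals are always accepted, so $\mathbb P(\tau>n)\le(1-s_r)^n\to0$. The event $\{\tau\ge n\}$ is independent of $(Y_n,U_n)$. Therefore $\mathbb P(\tau=n,\,Y_n\in B)=\mathbb P(\tau\ge n)\int_Ba_n\,d\mu$ for every measurable $B$, and $Z$ has density
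$$f=\sum_{n\ge1}\mathbb P(\tau\ge n)\,a_n.\tag{5}$$
For SRS, $f$ is a constant multiple of $\eta_r$. For SMC, $f=a_1=\eta_r$ on $\{r=0\}$, while $f$ and $\eta_r$ are each constant on $\{r=1\}$. In either case, $\mathbb Ef=\mathbb E\eta_r=1$ forces $f=\eta_r$. On $\{r=1\}$, equation (5) now reads $M=\mathbb E[\tau]$. ∎

### D.2 Optimal Transport Cost (Proof of Lemma 3.2)

Every coupling $(Y,Z)$ of $\mu$ and $\nu^\star$ satisfies
$$\mathbb 1\{Y\ne Z\}\ \ge\ r^\star(Z)-r^\star(Y),\tag{6}$$
and the right side has mean $\int r^\star d\nu^\star-s$.

Now run SMC with $r^\star$. By Lemma 3.1, $(Y_1,Z)$ is such a coupling. If $\tau=1$, then $Z=Y_1$. If $\tau>1$, then $r^\star(Y_1)=0$ and $r^\star(Z)=1$. So this coupling attains equality in (6). ∎

## E. SRS / SMC Sub-optimality (Proof of Theorem 3.3)

If $\nu$ has density $1+\kappa\,(r-s_r)$, then
$$\int r^\star d\nu-s=\kappa\operatorname{Cov}(r,r^\star).\tag{7}$$
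The two covariances we need are $\operatorname{Cov}(r^\star,r^\star)=s(1-s)$ and, conditioning on $r^\star$,
$$\operatorname{Cov}(\widehat r,r^\star)=\mathbb E\big[\widehat r\,(r^\star-s)\big]=s(1-s)\,\mathrm{TPR}-(1-s)s\,\mathrm{FPR}=s(1-s)\,J.\tag{8}$$
By Lemmas 2.1 and 3.1, equation (7) applies to $\nu^\star$ with $(r,\kappa)=(r^\star,\lambda(s))$, and to $\nu_{\mathfrak A}$ with $(r,\kappa)=(\widehat r,\lambda(v))$. Together with Lemma 3.2, this gives
$$\mathrm{OTC}(\beta)=s(1-s)\,\lambda(s),\qquad\mathrm{SubOpt}(\mathfrak A)=s(1-s)\,\big(\lambda(s)-\lambda(v)J\big).$$
Thus $\mathrm{SubOpt}(\mathfrak A)=\mathrm{OTC}(\beta)(1-\alpha J)$ whenever $\lambda(v)=\alpha\,\lambda(s)$. Reading the branch of each slope from (2) shows that the listed values of $\alpha$ satisfy this equation. This includes $\beta=1$, where both slopes vanish. ∎

**Endpoints.** If $s\in\{0,1\}$ or $v=0$, then $J$ or $\alpha$ is undefined. If $v=1$, then $J=0$ and both samplers return their first proposal. Lemma 3.2 then gives $\mathrm{SubOpt}=\mathrm{OTC}$, so the theorem holds wherever $\alpha$ is defined.

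## F. BoN / BRS Sub-optimality (Proof of Corollary 3.4)

By (7), (8), and Lemma 3.2, it suffices to show that the output density is $1+\kappa\,(\widehat r-v)$ with the stated $\kappa$.

**BoN.** Given all the verdicts, each proposal has law $\mu$ conditioned on its own verdict. The selection uses only the verdicts and independent randomness. So the output density is constant on $\{\widehat r=1\}$ and on $\{\widehat r=0\}$, and having mean one, it equals $1+\kappa(\widehat r-v)$ for some $\kappa$. The output is unverified with probability $(1-v)^{N+1}$. Hence $1-\kappa v=(1-v)^N$.

**BRS.** Put $\theta=1-1/M$. Here $a_n=\eta_{\widehat r}/M$ for $n\le N$ and $a_{N+1}=1$, so $\mathbb P(\tau\ge n)=\theta^{n-1}$ for $n\le N+1$. By (5) and (3),
$$f=(1-\theta^N)\,\eta_{\widehat r}+\theta^N=1+(1-\theta^N)\,\lambda(v)\,(\widehat r-v).\qquad∎$$
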